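# Three Distribution Laws Make Reasoning about Attributed Objects Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradual classical logic joins an object to an attribute by a connective that distributes over conjunction and disjunction on both sides. Classical negation makes all existing objects share their attributes, so we examine the laws without it, over distributive lattices. There, entailment from a finite knowledge base is decidable under any two of the four distribution laws and undecidable under any three. No associativity is involved. This is a case of a dichotomy for connectives of any arity governed only by distribution and monotonicity laws: entailment is decidable exactly when classical negation can be added conservatively. On the undecidable side, a superintuitionistic base logic restores decidability exactly when it contains the Gödel–Dummett axiom. With the four laws and no knowledge base, validity over distributive lattices is coNEXPTIME-complete.

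## I. Introduction

*An episode.* A stationer's stock list has two lines. One records a red pen and the other a notebook. A customer asks for a red notebook. The assistant, who reasons in gradual classical logic, tells her that there is one. *End.*

The assistant has made no logical mistake. In Arisaka's logic [1, 2] the list reads (Pen ⋗ Red) ∧ Notebook, and this entails Notebook ⋗ Red. The semantics has a synchronisation condition, by which the truth of an attribute depends on its depth but not on its object.

### A. On the price of keeping objects apart

One might hope to keep the laws of ⋗ and discard the condition. Proposition 1 shows that classical negation brings it back. If the pen is to keep its colour to itself while the laws hold for all formulas, negation must be weakened or removed.

Arisaka proposes a para-consistent variant, as well as uses of ⋗ with description logics and databases. For such uses one must decide what follows from a knowledge base. The prospects look good, since the connective is not associative and its distribution laws never nest it. We show that those laws nevertheless suffice to simulate a Turing machine.

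### B. Results

- For connectives governed only by distribution and monotonicity laws, entailment over distributive lattices is undecidable exactly when some connective distributes over both ∧ and ∨ in one argument and is monotone or antitone in another (Theorem 1). Arguments that the laws make irrelevant are not counted.
- Undecidability persists under all five ⋗ reductions of [1] together with its laws for ⊤ and ⊥. One fixed knowledge base suffices, and restricting to finite models does not help (Theorem 2).
- De Morgan or Kleene negation does not help either. Among superintuitionistic base logics, exactly the extensions of Gödel–Dummett logic do (Theorem 3).
- Validity under the four distribution laws is coNEXPTIME-complete (Theorem 4).

None of this conflicts with the decidability result of [1], which concerns the synchronised logic.

### C. Structure of this work

- The laws (Section II).
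- Syntax and semantics (Section III).
- Decidability and complexity (Section IV).
- Related work and conclusion (Section V).

Longer proofs are in the appendices.

## II. Distribution Laws: Logical Particulars

### A. The object/attribute connective

Read as equations, the five ⋗ reductions of [1] are:

- **R1.** (a ⋗ b) ⋗ c = (a ⋗ c) ∧ ((a ⋗ b) ∨ (a ⋗ (b ⋗ c))).
- **R2.** (a ∧ b) ⋗ c = (a ⋗ c) ∧ (b ⋗ c).
- **R3.** (a ∨ b) ⋗ c = (a ⋗ c) ∨ (b ⋗ c).
- **R4.** a ⋗ (b ∧ c) = (a ⋗ b) ∧ (a ⋗ c).
- **R5.** a ⋗ (b ∨ c) = (a ⋗ b) ∨ (a ⋗ c).

R2–R5 are the four *distribution laws*. The treatment of presence and absence in [1] adds a ⋗ ⊤ = a and a ⋗ ⊥ = ⊥ = ⊥ ⋗ a. We write Grad⁺ for all these laws together.

### B. Interaction with negation

**Proposition 1.** In a Boolean algebra, Grad⁺ implies a ⋗ b = a ∧ (⊤ ⋗ b).

*Proof.* The connective is monotone, so a ⋗ b lies below both a ⋗ ⊤ = a and ⊤ ⋗ b. Conversely, a = (a ⋗ b) ∨ (a ⋗ ¬b), and (a ⋗ ¬b) ∧ (⊤ ⋗ b) ≤ ⊤ ⋗ ⊥ = ⊥. ∎

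### C. Other connectives

A *signature* is a finite set of connectives in which each argument place is assigned some of the following laws. Only the place concerned is displayed.

| Positive laws | Negative laws |
|---|---|
| g(a ∧ b) = g(a) ∧ g(b) | g(a ∧ b) = g(a) ∨ g(b) |
| g(a ∨ b) = g(a) ∨ g(b) | g(a ∨ b) = g(a) ∧ g(b) |
| g(a ∧ b) ≤ g(a) | g(a) ≤ g(a ∧ b) |

A place with laws from both columns is monotone and antitone, so it has no influence on the value. We assume that such places have been deleted.

**Definition 1 (Safety).** A place is *ordered* if it has at least one law, and *full* if it has both equations of a column. A signature is *safe* if no connective has a full place together with a different ordered place.

A subset of R2–R5 is safe exactly when it has at most two members.

## III. Mathematical Mappings: Syntax and Semantics

### A. Development of semantics

Formulas are built from variables, ⊤, ⊥, ∧, ∨ and the given connectives. A *model* is a bounded distributive lattice with operations that obey the given laws. A *sequent* is an inequality F ≤ G, and a *knowledge base* K is a finite set of sequents.

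**Definition 2 (Entailment).** K *entails* a sequent if every valuation in a model that satisfies K also satisfies the sequent. *Finite* entailment uses only finite models. *Boolean* entailment uses only models whose lattice is Boolean. *Validity* is entailment from the empty knowledge base.

Thus entailment is the uniform word problem for the models. Classical negation is conservative when Boolean entailment coincides with entailment.

A *point* of a model is a map P into {0,1} that preserves ∧ and ∨. The two constant maps are allowed. By the prime filter theorem, a ≤ b holds exactly when P(a) ≤ P(b) for every point P. Points are ordered pointwise.

We write [o]a for o ⋗ a, and P[o] for the map a ↦ P(o ⋗ a).

**Lemma 1 (Comparability).** Under R2–R5, if P is a point then P[o] and P[o′] are comparable points, and P[o ∧ o′] is the smaller of them.

*Proof.* They are points by R4 and R5. Suppose that only the first is 1 at a and only the second is 1 at b. By R3, P[o ∨ o′] is then 1 at a and at b but 0 at a ∧ b, which is impossible. The last claim follows from R2. ∎

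### B. Models in which the object matters

In the following models an object leads from the present domain of discourse to the one in which its attributes are judged.

Let W be a poset. Let Θ be a nonempty finite set of monotone maps W → W such that Θ(w) = {θ(w) : θ ∈ Θ} is a chain for every w. Adjoin a new least element 0 to W. Let A(Θ) consist of the monotone maps a : W → W ∪ {0} with a(w) ∈ Θ(w) ∪ {0}.

Say that a *holds at* w if a(w) ≠ 0. Define (a ⋗ b)(w) to be a(w) if a(w) ≠ 0 and b holds at a(w), and to be 0 otherwise.

**Lemma 2.** With the pointwise order, A(Θ) is a model of Grad⁺. At each w, the connectives ∧ and ∨ are evaluated classically. If θ is a lattice combination of members of Θ, then θ ⋗ b holds at w exactly when b holds at θ(w).

*Proof.* Pointwise minima and maxima of members are monotone. So A(Θ) is a sublattice of a product of chains, with ⊥ = 0 and ⊤ = max Θ. The map a ⋗ b is monotone because a and b are. The two statements about evaluation are immediate, and R4, R5 and the laws for ⊤ and ⊥ follow directly from the definition.

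For fixed b and w, the value (a ⋗ b)(w) is a monotone function of a(w), which ranges over a chain. This gives R2 and R3. Finally b ⋗ c ≤ b, so both sides of R1 equal (a ⋗ b) ∧ (a ⋗ c). ∎

For an upset Z, let e_Z equal min Θ on Z and 0 elsewhere. It holds exactly on Z. If a ≤ e_Z, then a ≤ b as soon as b holds wherever a does.

## IV. Decidability

### A. Safe signatures

**Lemma 3.** In a safe signature, a failed entailment with n subformulas fails in a Boolean model with at most 2^(2^n) elements.

*Proof.* Take a countermodel A. Let L be the bounded sublattice generated by the values of the subformulas. Its set Ω of prime filters has at most 2ⁿ members, and we identify L with a sublattice of the power set B of Ω.

Each prime filter of L is the trace of a prime filter of A. Choosing one for each gives a lattice homomorphism r : A → B that is the identity on L.

For b ∈ B, let b↑ be the least element of L above b, and b↓ the greatest below it. Both maps are monotone and fix L. The first preserves ∨ and the second preserves ∧. We now define each connective g on B.

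*Suppose g has no full place.* Then each place has at most one equation. Let πᵢ be ↓ if that equation concerns g(a ∧ b), and let it be ↑ in all other cases. The operation

g_B(b₁, …, b_k) = r(g(π₁b₁, …, π_k b_k))

obeys all the assigned laws.

*Suppose g has a full place.* Then its other places have no laws. Fix arguments c̄ from B for them, and fix ω ∈ Ω. The truth value of "ω ∈ r(g(a, c̄↑))", as a function of a ∈ L, is a lattice homomorphism or a dual one. It is therefore constant, or of the form "ω′ ∈ a", or of the form "ω′ ∉ a". Use the same expression to define "ω ∈ g_B(a, c̄)" for all a ∈ B. The laws of the full place are preserved.

In both cases g_B agrees with r ∘ g on arguments from L. Hence every subformula keeps its value. ∎

### B. Three comparable maps simulate a machine

Fix a deterministic Turing machine with a one-way infinite tape for which the following sets are recursively inseparable:

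- H, the inputs on which it halts;
- R, the inputs on which it runs forever through finitely many configurations.

Such a machine is obtained from two inseparable recursively enumerable sets: it halts on finding its input in the first, and idles on finding it in the second.

Code the run on input z by maps c₀, c₁, … : ℕ → S, with S finite and the machine state written in the scanned cell. The symbol # occupies cell 0 and no other. The symbol □ occupies exactly a nonempty final segment of unused cells. There is a local rule δ with

c_{i+1}(j+1) = δ(cᵢ(j), cᵢ(j+1), cᵢ(j+2)).

We use unary symbols D, X, U and variables h, q_k, p_{k,s}, for k ∈ ℤ₄ and s ∈ S. Write PX for P ∘ X, and likewise for D and U. The following terms apply to a point P.

| | k even | k odd |
|---|---|---|
| P is *in phase* k | P(q_k) = 1, P(h) = 0 | P(q_k) = 0, P(h) = 1 |
| P *carries* (k,s) | P(p_{k,s}) = 0 | P(p_{k,s}) = 1 |

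P *shows* (k,s) if it is in phase k and carries (k,s). Consider these conditions on all points P.

- **K1.** If P is in phase k, so is PX.
- **K2.** If P shows (k,□), so does PX.
- **K3.** If P shows (k,#), then (k+1,#) is shown by PU for even k and by PD for odd k.
- **K4.** If P, PX, PX² show (k,s₀), (k,s₁), (k,s₂), then PX² carries (k+1, δ(s₀,s₁,s₂)).
- **K5.** P does not show (k,s) when s contains the halting state.

Each condition is a finite set of clauses "if P is 1 on all of Γ, then P is 1 on some member of Δ". Such a clause holds at all points exactly when ⋀Γ ≤ ⋁Δ. Let K be the resulting knowledge base. Every clause assumes that P is in some phase, so **every sequent of K has a bare variable as a conjunct on its left**.

For an input z, let m be the first cell with c₀(m) = □. Let σ_z be the sequent saying that there is no P such that PXʲ shows (0, c₀(j)) for all j ≤ m.

**Lemma 4.** Let D ≤ X ≤ U be maps on a distributive lattice that preserve ∧ and ∨. If z ∈ H, every valuation that satisfies K satisfies σ_z.

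*Proof.* Suppose that σ_z fails at P₀. Put P_{i+1} = PᵢU for even i and P_{i+1} = PᵢD for odd i. Then

PᵢX^(j+1) ≤ P_{i+1}Xʲ for even i, and PᵢX^(j+1) ≥ P_{i+1}Xʲ for odd i.

In either case, if PᵢX^(j+1) carries (i+1,s), then so does P_{i+1}Xʲ.

We claim that PᵢXʲ shows (i, cᵢ(j)) throughout the run. For i = 0 this follows from the choice of P₀ and K2. Assume it for i. By K3, P_{i+1} shows (i+1,#). By K1, every P_{i+1}Xʲ is in phase i+1. By K4, PᵢX^(j+2) carries (i+1, c_{i+1}(j+1)), and hence so does P_{i+1}X^(j+1). This proves the claim.

The halting configuration now contradicts K5. ∎

**Lemma 5.** Let z ∉ H. There is a poset W⁺, consisting of a part W, a least element bot and a greatest element top, with monotone maps d ≤ x ≤ u fixing bot and top, such that the following hold. Here L is the lattice of upsets that contain top and omit bot, and D, X, U are the preimage maps on L.

1. Some valuation in L satisfies K and refutes both σ_z and

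   X(h) ∧ D(⊤) ≤ D(h) ∨ X(⊥).  (∗)

2. The longest chains of W have two elements.
3. W can be chosen so that each element is comparable with at most two others in W. If z ∈ R, it can instead be chosen finite.

*Proof.* In Appendix A. ∎

### C. The dichotomy

**Theorem 1.** For every signature the following are equivalent.

1. It is safe.
2. Entailment is decidable.
3. Entailment from each fixed knowledge base is decidable.
4. Finite entailment is decidable.
5. Entailment coincides with finite entailment.
6. Entailment coincides with Boolean entailment.
7. Validity coincides with Boolean validity.

*Proof.* By Lemma 3, statement 1 implies the others.

Suppose that g has a full place and a different ordered place. Write g(o,a) with o in the ordered place, a in the full place and ⊤ in any others. Take fresh variables v and v′. Let (o₁,o₂,o₃) be (v ∧ v′, v, ⊤) if the ordered place is positive, and the reverse of this list otherwise. Define

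D(a) = g(o₁, g(v,a)),  X(a) = g(o₂, g(v,a)),  U(a) = g(o₃, g(v,a)).

In every model these maps preserve ∧ and ∨, and D ≤ X ≤ U. By Lemma 4, K entails σ_z for z ∈ H.

For z ∉ H take the data of Lemma 5, and call its three preimage maps f₁ ≤ f₂ ≤ f₃. Let L′ be L if the full place is positive, and the order dual of L otherwise. Put M = L × L′.

Choose w₀ < w₁ in W. Then π(a,b) = 1 + |a ∩ {w₀,w₁}| is a lattice homomorphism from M onto the chain {1,2,3}. Put κ = π if the ordered place is positive and κ = 4 − π otherwise, and define

g(o, (a,b)) = (f_{κ(o)}(b), a).

Let g ignore its remaining places, and let all other connectives be constant. The laws of the full place hold by the choice of L′. Those of the ordered place hold because g depends on o only through a homomorphism into a chain, and does so in the required direction. An ignored place obeys every law.

Choose values with π(v) = 2 and π(v′) = 1. Then D, X, U act on first components as f₁, f₂, f₃. Give every other variable its value from Lemma 5 in the first component, and the bottom of L′ in the second. K holds in the second component because each left side has a bare variable as a conjunct. Thus M satisfies K and refutes σ_z and (∗). For z ∈ R it can be taken finite.

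The set of z for which K entails σ_z therefore contains H and misses R. So does the corresponding set for finite entailment. Hence statements 2, 3 and 4 fail.

Statement 5 fails too, since entailment and the failure of finite entailment are both recursively enumerable.

Finally, (∗) holds in every Boolean model, because D(⊤) = D(h) ∨ D(¬h) and X(h) ∧ D(¬h) ≤ X(⊥). So statements 6 and 7 fail. ∎

**Corollary 1.** Entailment under a subset of R2–R5 is decidable exactly when the subset has at most two members.

**Theorem 2.** There is a knowledge base from which both entailment and finite entailment are undecidable in Grad⁺. The same holds for every part of Grad⁺ that contains R4, R5 and one of R2, R3.

*Proof.* Take D = [v ∧ v′], X = [v] and U = [⊤]. Lemma 4 applies in each of these systems.

For z ∉ H, apply Lemma 2 to W⁺ and Θ = {d,x,u}. Put v′ = d and v = x, and note that ⊤ = u. Replace each upset Z in the valuation of Lemma 5 by e_Z. Every left side in K lies below some e_Z, so K is satisfied, while σ_z is not. For z ∈ R the model can be taken finite. Inseparability completes the proof. ∎

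### D. Other base logics

We may require the lattice of a model to carry an algebra from a variety 𝒱, and admit the operations of 𝒱 in formulas. The laws of the signature stay as they are.

**Theorem 3.** Fix a signature that is not safe.

1. Over a variety of Heyting algebras, entailment is decidable exactly when the variety satisfies (a → b) ∨ (b → a) = ⊤.
2. Over De Morgan algebras, and over Kleene algebras, entailment is undecidable.

*Proof.* In Appendix B. ∎

### E. Validity

**Theorem 4.** Validity under R2–R5 is coNEXPTIME-complete, with formulas written out as trees. It remains coNEXPTIME-hard under Grad⁺.

*Proof.* The upper bound is in Appendix C and the lower bound in Appendix D. ∎

The difficulty in the lower bound is that a short formula must constrain exponentially many points without the help of a knowledge base. Appendix D does this by forcing a product of prescribed finite posets among the points.

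## V. Conclusion and Related Thoughts

### A. Non-associative logics

Classifying connectives by their distribution laws goes back to Dunn's gaggle theory [9]. Entailment is known to be decidable for distributive lattices with join-preserving operators [15], and for the distributive non-associative Lambek calculus [4]. Lemma 3 also covers mixed choices of laws.

The closest negative result is Chvalovský's [6]: without distributivity of the lattice, R3 and R5 already give undecidable entailment. Distributivity of the lattice removes that undecidability, and Corollary 1 shows that either of the remaining two laws brings it back.

In A(Θ) the connective preserves arbitrary joins in each place, so it has residuals. The proof of Theorem 2 therefore also applies to the distributive non-associative Lambek calculus extended by R4. This is one of the identities studied by Fussner and Jipsen [11].

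### B. Lattice-ordered monoids

Adding associativity and a unit to R2–R5 gives distributive ℓ-monoids. Lemma 1 is the familiar observation behind their representation on chains [3].

Their equational theory is coNP-complete [7], so Theorem 4 shows how much associativity simplifies validity. With commutativity as well, Draisma, Metcalfe and Santschi have recently proved the universal theory decidable [8].

### C. Intensional and conditional logics

Lewis [13] proved decidability for classical intensional logics with finitely many axioms that do not nest the new operators. The projection onto a finite Boolean algebra in Lemma 3 follows his idea. Theorem 1 says that, for distribution and monotonicity laws, this method reaches every decidable case.

A conditional that distributes over conjunctive and disjunctive consequents, and simplifies disjunctive antecedents, has a signature that is not safe. The classical tension between such principles is studied in [5]. By Theorem 3, weakening the base to intuitionistic or De Morgan logic leaves these principles with undecidable entailment.

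### D. Intuitionistic logics

The dividing line in Theorem 3 is also the one found by K. Idziak and P. M. Idziak [12] for a different problem, the first-order theory of the finite members of a Heyting variety.

### E. Conclusion

Over distributive lattices, distribution and monotonicity laws give decidable entailment exactly when they tolerate classical negation. The laws of gradual logic do not. With negation, objects lose their own attributes, and without it, knowledge bases can simulate Turing machines. Keeping at most two of the four distribution laws, and no further laws, avoids both outcomes.

We have not classified signatures with additional laws for ⊤ and ⊥, and we have proved no upper bound for validity in Grad⁺.

## Appendix A: Proof of Lemma 5

**The poset.** We use index sets I and J, each with a successor map written ′. In general take I = J = ℕ.

For z ∈ R there is a finite alternative. Choose i₀ < i₁, congruent modulo 4, with c_{i₀} = c_{i₁}. Let I = {0, …, i₁−1} with (i₁−1)′ = i₀. Choose m so that all configurations are blank from cell m−1 on, and let J = {0, …, m} with m′ = m. Elsewhere the successor adds 1.

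In both versions:

- i′ ≡ i+1 (mod 4) and c_{i′} = c_{i+1};
- cᵢ(j′) = cᵢ(j+1) and cᵢ(j″) = cᵢ(j+2);
- j′ = j₁′ implies cᵢ(j) = cᵢ(j₁).

Let W = I × J. Call (i,j) *low* if i is even and *high* otherwise. For all i and j, link (i,j′) with (i′,j), and put the low one below the high one. There are no other strict comparisons in W. This gives parts 2 and 3 of the lemma.

**The maps.** All three fix bot and top.

- x(i,j) = (i,j′).
- u(i,j) is (i′,j) at low elements and top at high ones.
- d(i,j) is (i′,j) at high elements and bot at low ones.

The map x preserves links and so is monotone. The map u is monotone because everything strictly above an element of W goes to top. Dually, d is monotone. Since (i,j′) is linked with (i′,j), we have d ≤ x ≤ u.

**The valuation.** Every variable is true at top and false at bot. On W, make h true at the high elements. For even k, make q_k true at all high elements and at the low ones with i ≡ k. For odd k, make it true at the high elements with i ≢ k. Then (i,j) is in phase k exactly when i ≡ k, and bot and top are in no phase.

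Let G_{k,s} consist of

- the elements (i,j) with i ≡ k and cᵢ(j) = s;
- the elements (i,j′) with i′ ≡ k and c_{i′}(j) = s.

For odd k, make p_{k,s} true in W exactly on the upset generated by G_{k,s}. For even k, make it false in W exactly on the downset generated by G_{k,s}. Every member of G_{k,s} then carries (k,s).

Suppose that (i₁,j₁) is in phase k and carries (k,s). Either it is a generator of the first kind, or it is linked with a generator (i,j′) of the second kind. In the latter case k−1 ≢ k+1 forces i₁ = i′ and j₁′ = j′. In both cases c_{i₁}(j₁) = s.

Hence (i,j) shows exactly (i, cᵢ(j)). Conditions K1, K2, K3 and K5 follow, and K4 holds by the generators of the second kind. The sequent σ_z fails at (0,0), and (∗) fails at every high element. ∎

## Appendix B: Proof of Theorem 3

**Undecidability.** Lemma 4 is unaffected by extra operations, so we only need countermodels for z ∉ H.

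Take M from the proof of Theorem 1, using the version of W in which each element is comparable with at most two others. As a lattice, M consists of the upsets of a poset W*, the disjoint union of W with W or its dual.

It suffices to find A ∈ 𝒱 and maps ι : M → A and ρ : A → M that preserve ∧ and ∨, with ρι the identity. The operations ι ∘ g ∘ ρ obey the laws of the signature. In K and σ_z, constants occur only as direct arguments of g, and ρ preserves them. So ι transfers the countermodel.

For Kleene algebras, and hence for De Morgan algebras, stack the dual of M on top of M. Negation exchanges the two copies, and ρ sends the upper copy to ⊤.

Now take a subdirectly irreducible Heyting algebra in 𝒱 with (a → b) ∨ (b → a) ≠ ⊤. Its top is join-irreducible. There are two familiar cases.

*Some c has ¬c ∨ ¬¬c ≠ ⊤.* Put p = ¬c and q = ¬¬c. Then {⊥, p, q, p∨q, ⊤} is a subalgebra, namely the algebra of upsets of the three-element fork. The Heyting algebra M embeds in the product of the algebras of the principal upsets of W*. Each of these embeds in the fork algebra. Thus M ∈ 𝒱.

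*Otherwise* every c ≠ ⊥ has ¬c = ⊥. Put p = a → b and q = b → a, so that p → q = q and q → p = p. Then {⊥, p∧q, p, q, p∨q, ⊤} is a six-element subalgebra, that of the fork with a greatest element added. The same argument applies to W* with a greatest element added. So M with a new bottom belongs to 𝒱, and it retracts onto M as a lattice.

**Decidability.** Suppose that 𝒱 satisfies the axiom. Then it is locally finite and finitely axiomatisable [10]. It suffices to turn any countermodel A into a finite one. Let Z be the set of values of the subformulas.

The prime filters of a finite Heyting subalgebra B ⊇ Z form a forest: those above any given one form a chain. Label each by its intersection with Z. Bounded lattice homomorphisms B → B′ fixing Z correspond to monotone label-preserving maps from the forest of B′ to that of B.

Call two labelled forests equivalent if there are such maps in both directions. Merging a node into an equally labelled parent preserves the equivalence class. So does deleting one of two isomorphic sibling subtrees or components. The first operation reduces the height to at most |Z|+1, after which the second leaves finitely many possibilities. There are therefore finitely many classes.

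Choose one subalgebra for each class that occurs, and let B be the finite subalgebra they generate. Every finite subalgebra containing Z has a lattice homomorphism into B that fixes Z. By compactness of the space of maps A → B, there is such a homomorphism r on all of A.

The operations r ∘ g on B obey the laws of the signature and preserve the values of all subformulas. ∎

## Appendix C: The upper bound in Theorem 4

Let F ≤ G have size n. Call its variables, together with ⊤ and ⊥, *atoms*. The *position* of a subformula occurrence is the word over {1,2} that records which argument is entered at each ⋗ on the way to it. At most n positions occur.

For a position π, let Mon_π contain the atoms. If π1 and π2 occur, let it also contain all a ⋗ b with a ∈ Mon_{π1} and b ∈ Mon_{π2}. Each of these sets has at most (n+4)ⁿ members. By R2–R5, F and G expand to lattice combinations of members of Mon_ε, each with at most 2ⁿ leaves.

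Call h : Mon_π → {0,1} *admissible* if

h(C[⊥]) ≤ h(C[a]) ≤ h(C[⊤]),

h(C[a ⋗ b]) ∧ h(C[a′ ⋗ b′]) ≤ h(C[a ⋗ b′]) ∨ h(C[a′ ⋗ b])

whenever C is a context with one hole and the displayed expressions belong to Mon_π.

We claim that F ≤ G is not valid exactly when some admissible h on Mon_ε makes the expansion of F true and that of G false. Such an h can be guessed and checked in exponential time, so the claim gives the upper bound.

A point P of a countermodel gives such an h, by Lemma 1 applied to the points P ∘ C.

Conversely, let W_π be the set of admissible maps on Mon_π, ordered pointwise. Let W be their disjoint union. Identify each map with the set on which it is 1. For h ∈ W_π, the *rows* h(a ⋗ ·) form a chain in W_{π2}, and the *columns* h(· ⋗ b) form a chain in W_{π1}.

Write l × r ⊆ h if h(a ⋗ b) = 1 for all a ∈ l and b ∈ r. Any such pair of nonempty sets extends to such a pair consisting of a column and a row. First replace r by the least row indexed by a member of l. Then replace l by the least column indexed by a member of the new r.

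For upsets Y and Z, let Y ∘ Z consist of those h ∈ W_π, for any π, such that l × r ⊆ h for some nonempty l ∈ Y ∩ W_{π1} and r ∈ Z ∩ W_{π2}. This is an upset, and ∘ preserves unions in each place.

It also preserves intersections. Given witnesses for h ∈ Y ∘ Z and h ∈ Y′ ∘ Z, extend both as above. The pair with the larger column witnesses h ∈ (Y ∩ Y′) ∘ Z. The other place is symmetric.

Interpret an atom a by ⟦a⟧ = {h : h(a) = 1}. On the lattice of upsets between ⟦⊥⟧ and ⟦⊤⟧ put

Y ⋗ Z = ((Y ∘ Z) ∩ ⟦⊤⟧) ∪ ⟦⊥⟧.

This is a model of R2–R5. For a ∈ Mon_π and h ∈ W_π, induction on a shows that h ∈ ⟦a⟧ exactly when h(a) = 1. The step uses the extension of a pair of singletons and the first admissibility condition. The claim follows. ∎

## Appendix D: The lower bound in Theorem 4

A *dependency quantified Boolean formula* has universal variables u₁, …, u_n, existential variables y₁, …, y_m, sets B_j ⊆ {1, …, n}, and clauses numbered N = 1, 2, …. It is true if each y_j can be given as a function of the uᵢ with i ∈ B_j so that all clauses always hold. Truth is NEXPTIME-complete [14]. We reduce it to non-validity.

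By the usual auxiliary existential variables and padding, we may assume that n ≥ 1, that no clause mentions a variable twice, and that each clause has exactly three existential literals. Below, *literal* means existential literal.

Let ℓ_{N,k}, for k ∈ ℤ₃, be the complements of the three literals of N. We say that these *oppose* N. A *mark* is a pair (N,k).

**1) The posets.** For each i, let Qᵢ consist of the literals, the marks, elements 0, 1 and ∗, a least element bot and a greatest element top. The remaining order is generated as follows.

- ∗ and all literals lie below both 0 and 1.
- The literals of y_j lie below ∗ if i ∉ B_j.
- ε ∈ {0,1} lies below the marks of N if setting uᵢ = ε does not satisfy N.

Let Q = Q₁ × … × Q_n. For u ∈ {0,1}ⁿ, let uʲ be u with ∗ in the coordinates outside B_j. Then (ℓ, …, ℓ) ≤ uʲ ≤ u for both literals ℓ of y_j.

**2) The sequent.** We use variables o₀, o₁, o₂, c_q, γ_q and g_k, and put ω = o₀ ∧ o₁.

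List the set Eᵢ of pairs (q,q′) with q ≤ q′ in Qᵢ. For T ⊆ Eᵢ, let [T] be the prefix with one letter for each listed pair: [o₁] if the pair is in T, and [ω] otherwise. For q ≤ q′ put

T_{qq′} = {(p,p′) ∈ Eᵢ : p′ ≤ q} ∪ {(q,q′)}.

Then T_{qq} ⊆ T_{qq′} ⊆ T_{q′q′}. For w ∈ Q₁ × … × Qᵢ, let t_w be the concatenation of the prefixes [T_{qq}][c_q] for q = w₁, …, wᵢ, each formed in its own poset.

Define the following formulas, where ℓ is the literal "y_j = α":

- p_{N,k} = [o₀]^(N−1) [o_k] g_k and n_{N,k} = [o₀]^(N−1) [o_k] g_{k+1};
- Y_ℓ = ⋀{p_{N,k} : ℓ_{N,k} = ℓ};
- φ_ℓ = [ω]^(j−1) [o_α] [ω]^(m−j) Y_ℓ;
- ψ_{(N,k)} = [ω]^m n_{N,k}.

The left side of the sequent is the conjunction of

- t_{(ℓ,…,ℓ)} φ_ℓ for all literals ℓ;
- t_{(bot,…,bot)} [T_{qq′}] [c_{q′}] γ_{q′} for all i and all q < q′ in Qᵢ.

The right side is the disjunction of

- t_{(ν,…,ν)} ψ_ν for all marks ν;
- t_{(top,…,top)} [T_{qq′}] [c_q] γ_{q′} for all i and all q < q′ in Qᵢ.

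The tuples of literals and marks have length n, and those of bot and top have length i−1. The sequent has polynomial size.

**3) A countermodel makes the formula true.** Let a point P of a model of R2–R5 refute the sequent. We show by induction on i that w ↦ Pt_w is monotone on Q₁ × … × Qᵢ.

Take w of length i−1 and q < q′ in Qᵢ, and put P′ = Pt_w[T_{qq′}]. The tuple w lies between the tuples of bot and top. By the induction hypothesis, P′[c_{q′}] is 1 at γ_{q′} and P′[c_q] is 0 there. Lemma 1 now gives

Pt_w[T_{qq}][c_q] ≤ P′[c_q] ≤ P′[c_{q′}] ≤ Pt_w[T_{q′q′}][c_{q′}].

Appending a fixed prefix preserves the order of points, so monotonicity in the earlier coordinates is kept. This completes the induction.

Consequently Pt_{uʲ} is 1 at φ_ℓ for both literals ℓ of y_j. By Lemma 1, the j-th step [ω] coincides with one of the steps [o₀] and [o₁]. So Pt_{uʲ}[ω]^m is 1 at Y_ℓ for at least one of these literals. Choose one, depending only on uʲ, as the value of y_j. By monotonicity, Pt_u[ω]^m is also 1 at Y_ℓ.

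Suppose that some u, with these values, falsifies N. Then u lies below (ν, …, ν) for all three marks ν of N. The point P″ = Pt_u[ω]^m[o₀]^(N−1) therefore satisfies

P″[o_k](g_k) = 1 and P″[o_k](g_{k+1}) = 0 for all k ∈ ℤ₃.

This is impossible for the greatest of the three comparable points P″[o_k].

**4) A true formula gives a countermodel.** We use Lemma 2, so the countermodel satisfies all of Grad⁺.

The poset is a disjoint union of layers, the first of which is a single root. The variables o_k and c_q denote monotone maps from each layer to the next. A variable not mentioned at a layer acts there like one that is mentioned. On the last layer all act as the identity. The variables γ_q and g_k hold only where stated.

*Layers producing Q.* From Q₁ × … × Q_{i−1}, use |Eᵢ| steps in which o_α appends the bit α. They produce the pairs (w,T) with T ⊆ Eᵢ, in the product order. Then let c_q send (w,T) to (w, θ_q(T)), where θ_q(T) is

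- bot, if no pair in T ends in q;
- otherwise q, if T ⊆ T_{qq′} for some q′ ≥ q;
- otherwise top.

This is monotone in T. If p and q both fall under the second case, then T has a pair ending in p and T ⊆ T_{qq′}. So p ≤ q or p = q′. The values therefore form a chain.

Also θ_q(T_{qq′}) = q and θ_{q′}(T_{qq′}) = q′. Hence t_w leads from the root to w. On Q₁ × … × Qᵢ, let γ_q hold where the last coordinate is at least q. At the root, all conjuncts containing a γ now hold and all such disjuncts fail.

*States.* A *state* is a triple (Γ,A,Δ), where Γ and A are sets of literals and Δ is a set of marks. States are ordered by inclusion in Γ and A, and by reverse inclusion in Δ. Informally, Γ lists the φ_ℓ that must hold, Δ lists the ψ_ν that must fail, and A lists the chosen literals.

Let S_j consist of the states with these properties.

- (a) If Δ has two marks of N, then A omits some literal opposing N.
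- (b) For j′ > j, if Γ has a literal of y_{j′} and A has none, then |Γ| = 1 and A = ∅.
- (c) For j′ > j, if A has both literals of y_{j′}, then |Δ| ≤ 1.

Let ℓ_j(u) be the literal of y_j made true by the witnessing functions. For w ∈ Q put

- Γ(w) = {ℓ : (ℓ, …, ℓ) ≤ w};
- A(w) = {ℓ_j(u) : 1 ≤ j ≤ m, u ∈ {0,1}ⁿ, uʲ ≤ w};
- Δ(w) = {ν : w ≤ (ν, …, ν)}.

This state is monotone in w. We check that it lies in S₀.

If |Δ(w)| ≥ 2, no coordinate of w is a mark or top. So w ≤ u for some u ∈ {0,1}ⁿ, and A(w) ⊆ {ℓ₁(u), …, ℓ_m(u)}. This gives (c). If two of the marks belong to N, we can choose u to satisfy no universal literal of N. This gives (a).

For (b), suppose that ℓ ∈ Γ(w) is a literal of y_j. If no coordinate of w equals ℓ, then some uʲ lies below w, and A(w) has a literal of y_j. If a coordinate equals ℓ, then Γ(w) = {ℓ} and A(w) = ∅.

*Layers making the choices.* The next layers are S₁, …, S_m. An element of Q is first replaced by its state. Let ℓ be "y_j = α". The map o_α from S_{j−1} to S_j makes two changes:

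- it adds ℓ to A if ℓ ∈ Γ;
- it deletes the marks of all clauses opposed by ℓ if the complement of ℓ is in A.

This map is monotone, never lowers a state, and preserves (b) and (c) for the later variables. It also preserves (a). Indeed, when ℓ is newly added, either the relevant marks are deleted, or A was empty by (b).

At every state, one of o₀ and o₁ changes nothing.

- If A has neither literal of y_j, then Γ has at most one of them, by (b).
- If A has exactly one, the map for that literal changes nothing.
- If A has both, then |Δ| ≤ 1 by (c), and no clause is opposed by both.

So the two images are comparable, and ω leaves every state unchanged.

*Layers testing the clauses.* For a state s ∈ S_m and a clause N, define a relation M_N(s) on ℤ₃.

- If Δ has at most one mark of N, take all pairs except (k,k+1) for (N,k) ∈ Δ.
- Otherwise take the pairs (k,k′) with ℓ_{N,k}, ℓ_{N,k′} ∈ A and k′ ≠ k+1.

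This relation is monotone in s, and its rows form a chain. In the first case at most one pair is missing. In the second, (a) leaves at most two nonempty rows, and two such rows have the form {k} and {k,k+1}.

Add one layer for each clause, consisting of the pairs (s,Z) with s ∈ S_m and Z ⊆ ℤ₃, in the product order. On entering the layer of N, let o_k keep s and set Z to row k of M_N(s). Let g_k hold where k ∈ Z.

At a state of S_m, the formula p_{N,k} now holds if ℓ_{N,k} ∈ A, and n_{N,k} fails if (N,k) ∈ Δ. It follows that at each w ∈ Q, the formula φ_ℓ holds for ℓ ∈ Γ(w) and ψ_ν fails for ν ∈ Δ(w).

Since ℓ ∈ Γ(ℓ, …, ℓ) and ν ∈ Δ(ν, …, ν), the left side of the sequent holds at the root and the right side does not. ∎
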